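# Selection of Views to Minimize Query Cost in a Data Cube

Claude

*Autonomous unpublished manuscript*

## Abstract

A data warehouse materializes views in order to lower the cost of queries. The classical greedy algorithm achieves 63% of the optimal *benefit*, but this certifies a speed-up of at most $e$, however large the optimal speed-up is. Karloff and Mihail showed that the query cost itself is NP-hard to approximate within $n^{1-\varepsilon}$ on general partial orders of $n$ views. They left open the case of greatest interest, the data cube.

In this article, we give nearly matching bounds for a cube with $d$ attributes, $n=2^d$ views, and equally likely queries. Using $\alpha$ times the given space, a polynomial-time algorithm comes within a factor $3(1+e^{-\alpha})^d\le 3\exp(de^{-\alpha})$ of the optimal query cost. Under the Exponential Time Hypothesis (ETH), the exponent $de^{-\alpha}$ is optimal up to factors polylogarithmic in $d$, for $1\le\alpha\le\ln d-O(\ln\ln d)$. Thus, under ETH, the extra space needed for a constant ratio is a factor of $(1+o(1))\ln\ln n$. With no extra space, we obtain the ratio $3n^{1/3}$ in polynomial time and $3n^\varepsilon$ in quasi-polynomial time. If the optimal speed-up is $X$, and the budget may be exceeded by one view, our algorithm achieves a speed-up of nearly $X^{0.548}$, and the classical greedy algorithm achieves $X^{0.346}$. These two guarantees extend, with other exponents, to any workload perturbed by independent random drill-downs. Finally, under ETH, the 63% bound on benefit is optimal even on the cube with equally likely queries.

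**Keywords:** Views, View Selection, Data Cube, Query Cost, Approximation.

## 1 Introduction

Analysts explore a large table by grouping it on different subsets of its attributes. With $d$ attributes there are $n=2^d$ such queries, and together they form the *data cube*. A stored answer to one query, called a *materialized view*, can be used to answer every coarser query. Since the whole cube is usually too large to store, the designer of a warehouse must choose the views that make the average query cheapest within a given amount of space.

Harinarayan, Rajaraman, and Ullman [2] proposed a greedy algorithm for this problem, and Gupta and Mumick [1] developed it into a theory for general view graphs. The stated goal of this theory is to minimize query cost. Its theorems, however, concern the *benefit*, which is the amount by which the cost goes down. The two measures are far apart exactly when materialization is most useful. If the best selection reduces a query from a day to a second, a selection with 63% of its benefit may still need almost nine hours.

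Karloff and Mihail [3] showed that this weakness is unavoidable on general partial orders. Even with equally likely queries, it is NP-hard to come within $n^{1-\varepsilon}$ of the optimal cost, although materializing nothing is already within a factor $n$. A similar bound holds if the algorithm may choose a constant factor more views. They pointed to the hypercube as a case that remained to be studied.

We show that the cube behaves differently. Its selections are *robust*: if a random fraction of the selected views is deleted, a fixed power of the speed-up survives. This property converts guarantees on coverage into guarantees on query cost. Our main result, for equally likely queries, is that the best ratio achievable in polynomial time with $\alpha$ times the space lies between

$$\exp\!\big(de^{-\alpha}/(\ln d)^{c}\big)\qquad\text{and}\qquad 3\exp\!\big(de^{-\alpha}\big).$$

Here $c$ is an absolute constant, $1\le\alpha\le\ln d-c\ln\ln d$, and the lower bound assumes ETH. Earlier analyses need $\alpha=\Theta(d)$ to obtain a constant ratio. We need only $\alpha=\ln d$, and this is asymptotically necessary under ETH.

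**Article Organization.** In the next section, we formulate the problem and state the robustness property. In Section 3, we bound the query cost of the greedy algorithm and present algorithms with better guarantees. In Section 4, we prove the lower bound on query cost. In Section 5, we show that, under ETH, the cube does not admit a better guarantee on benefit. We end with related work and concluding remarks. The lemmas are proved in Appendix A.

## 2 View-Selection Problem Formulation

### 2.1 Data Cubes and Workloads

**Definition 1 (Data Cube)** A *data cube* on the attributes $[d]=\{1,\dots,d\}$ is the OR view graph with one node for each subset of $[d]$. A query $q\subseteq[d]$ can be answered from a view $v\subseteq[d]$ if and only if $q\subseteq v$. Each view has a space $S_v>0$ and a reading cost $R_v>0$. The base table $[d]$ is always available without charge, and it has the largest reading cost, $N=R_{[d]}$. □

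There are two standard cost models. In the *row model*, $S_v=R_v$. In the *count model*, which is the one used in [3], $S_v=1$. Our algorithms work for arbitrary $S_v$ and $R_v$. Our lower bounds hold in both models, with $R_v$ monotone in $v$. As in [1, 2, 3], the input lists all $n=2^d$ views, so a polynomial-time algorithm may take $2^{O(d)}$ steps.

**Definition 2 (Workload)** A *workload* is a probability distribution on queries. It is *uniform* if all $n$ queries are equally likely. For $0<p<1$, it is *$p$-smooth* if it is a mixture of product distributions, in each of which every attribute belongs to the query with probability at least $p$. □

The uniform workload is $\frac12$-smooth. An arbitrary workload becomes $p$-smooth if each query is drilled down on each further attribute independently with probability $p$.

### 2.2 The View-Selection Problem

For a set of views $M$, let $S(M)=\sum_{v\in M}S_v$. The *query cost* of $M$ is

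$$\tau(M)=\mathbb E_q\,\min\{R_v: q\subseteq v,\ v\in M\cup\{[d]\}\}.$$

Given a quantity $S$, the *view-selection problem* is to minimize $\tau(M)$ subject to $S(M)\le S$. We denote the minimum by $\tau^*$. The *benefit* of $M$ is $N-\tau(M)$, and its *speed-up* is $N/\tau(M)$. We write $X=N/\tau^*$ for the optimal speed-up. For the uniform workload $X\le n$, because the query $[d]$ always costs $N$.

The *candidates* are the views $v\ne[d]$ with $S_v\le S$, and $r\le S$ denotes the largest space of a candidate. When an algorithm is allowed space $\alpha S$, we still compare it with the optimum for space $S$.

### 2.3 Robustness Property

It is convenient to write query cost as a probability. A *request* is a pair $\omega=(q,\theta)$, where $q$ is drawn from the workload and $\theta$ is independent and uniform in $[0,N)$. A view $v$ *serves* $\omega$ if $q\subseteq v$ and $R_v\le\theta$. Let $b_M(\omega)$ be the number of views in $M$ that serve $\omega$. Then

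$$\tau(M)=N\cdot\Pr[b_M=0].$$

For a $p$-smooth workload and $\alpha>0$, define

$$\gamma(\alpha)=\frac{\ln\big(1+(1/p-1)e^{-\alpha}\big)}{\ln(1/p)}\in(0,1).$$

For the uniform workload, $\gamma(\alpha)=\log_2(1+e^{-\alpha})$, and $\gamma(1)<0.452$.

**Lemma 1** *For a $p$-smooth workload, any set of candidates $O$, and any $\alpha>0$,*

$$\mathbb E\,e^{-\alpha b_O}\le\big(\tau(O)/N\big)^{1-\gamma(\alpha)}.\qquad∎$$

The left side is the expected cost, divided by $N$, after each view of $O$ is deleted independently with probability $e^{-\alpha}$. The exponent does not depend on $d$. No such inequality holds in general OR view graphs, where every request may depend on a single view.

**Lemma 2** *For a $p$-smooth workload, deleting one candidate from a selection multiplies its query cost by at most $1/p$.* ∎

## 3 Selection of Views in a Data Cube

### 3.1 Motivation

With space $\alpha S$, the usual analysis of benefit gives $\tau(M)\le\tau^*+e^{-\alpha}(N-\tau^*)$. This never certifies a speed-up above $e^\alpha$. Suppose that the workload is uniform and $X=10^6$. For $\alpha=1$ and $\alpha=3$, the usual analysis certifies speed-ups of about $2.7$ and $20$. Theorem 2 below certifies more than $1{,}900$ and $370{,}000$.

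**Problem:** Given a data cube, a $p$-smooth workload, a quantity $S$, and a factor $\alpha\ge1$, find a set of views of space about $\alpha S$ whose query cost is close to $\tau^*$.

### 3.2 Greedy Algorithm

We begin with the algorithm of [1, 2], for which only the analysis is new.

**Algorithm 1 Greedy Algorithm**

```
Given: a data cube, a workload, S, and α.
BEGIN
  M = ∅;
  while (S(M) < αS and some candidate lowers τ(M))
    Add to M a candidate v that maximizes (τ(M) − τ(M ∪ {v})) / S_v;
  end while;
  return M;
END.                                                              ◇
```

**Theorem 1** *For a $p$-smooth workload, the greedy algorithm uses at most $\alpha S+r$ units of space. For every $\beta>0$, its speed-up is at least*

$$X^{(1-\gamma(\beta))(1-e^{-\alpha/\beta})}.$$

*In particular, for the uniform workload and $\alpha=1$, its speed-up is at least $X^{0.346}$ and its query cost is at most $n^{0.654}\tau^*$.*

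**Proof:** The space bound is immediate. Let $O$ be an optimal solution, and put $L^*=(1-\gamma(\beta))\ln X$. Consider a stage at which $M$ has been selected. Let $U$ be the event $b_M=0$, and let $L=-\ln\Pr[U]$ be the logarithm of the current speed-up. By Jensen's inequality and Lemma 1,

$$e^{-\beta\,\mathbb E[b_O\mid U]}\le\mathbb E[e^{-\beta b_O}\mid U]\le e^{L-L^*}.$$

Therefore,

$$\sum_{w\in O}\Pr[w\text{ serves }\omega\mid U]=\mathbb E[b_O\mid U]\ge\frac{L^*-L}{\beta}.$$

Suppose that $L<L^*$. Then some candidate lowers the cost. Since $S(O)\le S$, the view $v$ chosen by the algorithm satisfies

$$\Pr[v\text{ serves }\omega\mid U]\ge\frac{S_v}{\beta S}\,(L^*-L).$$

As $-\ln(1-x)\ge x$, adding $v$ increases $L$ by at least the same amount. Thus the new value of $L^*-L$ is at most $e^{-S_v/(\beta S)}$ times the old one.

At termination, either $L\ge L^*$ or at least $\alpha S$ units have been used. In both cases $L\ge(1-e^{-\alpha/\beta})L^*$. The last statement follows from $\beta=1$ and $X\le n$. ∎

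Hence the examples of [3], in which the greedy cost is $\Omega(n)$ times the optimum, cannot occur in a cube with the uniform workload.

### 3.3 Relax-and-Round Algorithm

The left side of Lemma 1 is a value of a convex function, so we can minimize it directly. For vectors $x$ and $y$ indexed by the candidates, define

$$\Psi(x)=\mathbb E_\omega\exp\Big(-\sum_{v\text{ serves }\omega}x_v\Big),\qquad F(y)=\mathbb E_\omega\prod_{v\text{ serves }\omega}(1-y_v).$$

Each expectation is a sum of at most $n^2$ terms, one for each query and each interval between consecutive reading costs. If $y$ is the indicator vector of $M$, then $F(y)=\tau(M)/N$. The rounding below is the pipage method of Ageev and Sviridenko [6].

**Algorithm 2 Relax-and-Round Algorithm**

```
Given: a data cube, a workload, S, α, and ε > 0.
BEGIN
  Minimize Ψ(x) subject to 0 ≤ x_v ≤ α and Σ S_v x_v ≤ αS,
    to within an additive error ε · (min_v R_v) / N;
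  y_v = min(1, x_v) for every candidate v;
  while (two coordinates y_v and y_w are fractional)
    Consider the segment of points (y_v + t/S_v, y_w − t/S_w) in [0,1]²;
    Move y to the endpoint at which F is smaller;
  end while;
  return M⁺ = {v : y_v > 0} and M⁻ = {v : y_v = 1};
END.                                                              ◇
```

The first step minimizes an explicit convex function over a box with one linear constraint. It takes polynomial time by the ellipsoid method [8]. The loop runs at most $n$ times, since each iteration makes another coordinate integral.

**Theorem 2** *For a $p$-smooth workload, the set $M^+$ uses at most $\alpha S+r$ units of space and satisfies*

$$\tau(M^+)\le(1+\varepsilon)\,X^{\gamma(\alpha)}\,\tau^*.$$

*The set $M^-$ uses at most $\alpha S$ units and satisfies $\tau(M^-)\le\tau(M^+)/p$. In particular, for the uniform workload and $\varepsilon\le\frac12$,*

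$$\tau(M^-)\le3(1+e^{-\alpha})^d\,\tau^*.$$

**Proof:** Let $O$ be an optimal solution. The vector that equals $\alpha$ on $O$ and zero elsewhere is feasible. By Lemma 1, its value is at most $X^{\gamma(\alpha)-1}$. The permitted additive error is at most $\varepsilon/X$, so the computed vector satisfies $\Psi(x)\le(1+\varepsilon)X^{\gamma(\alpha)-1}$. Since $1-\min(1,x_v)\le e^{-x_v}$, initially $F(y)\le\Psi(x)$.

Each move preserves $\sum_vS_vy_v$. The function $F$ is multilinear, and its mixed second derivatives are nonnegative. It is therefore concave along the segment, and the move does not increase it.

At the end, at most one coordinate is fractional. This gives both space bounds. Rounding that coordinate up does not increase $F$, so

$$\tau(M^+)\le(1+\varepsilon)NX^{\gamma(\alpha)-1}=(1+\varepsilon)X^{\gamma(\alpha)}\tau^*.$$

Lemma 2 gives the bound for $M^-$. For the uniform workload, $p=\frac12$ and $X^{\gamma(\alpha)}\le n^{\gamma(\alpha)}=(1+e^{-\alpha})^d$. ∎

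For the uniform workload and $\alpha=1$, the speed-up of $M^+$ is at least $X^{0.548}/(1+\varepsilon)$. For $\alpha=\ln(d/\varepsilon)$, its cost is $(1+O(\varepsilon))\tau^*$. When reading costs count rows, we also have $X\le N$. Then $\alpha=\ln(\log_2N/\varepsilon)$ suffices, whatever the number of attributes.

### 3.4 Selection Without Extra Space

In this subsection, the workload is uniform and the budget may not be exceeded. The loss in Theorem 2 is largest for views that omit very few attributes. There are few such views, so we can guess which of them the optimum contains.

**Lemma 3** *Let the workload be uniform. Let $G$ and $H$ be disjoint sets of candidates, where every view of $H$ omits more than $t$ attributes. Then*

$$\mathbb E\big[\mathbf 1_{\{b_G=0\}}\,e^{-b_H}\big]\le n^{2/(3t+3)}\,\tau(G\cup H)/N.\qquad∎$$

**Theorem 3** *For the uniform workload and any integer $t\ge1$, one can find a set $M$ with*

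$$S(M)\le S\qquad\text{and}\qquad\tau(M)\le3\,n^{2/(3t+3)}\,\tau^*$$

*in time $2^{d^t}$ times a polynomial in the input size. Thus the ratio $3n^{1/3}$ is achievable in polynomial time, and $3n^\varepsilon$ is achievable in quasi-polynomial time for every fixed $\varepsilon>0$.*

**Proof:** At most $d^t$ candidates omit $t$ or fewer attributes. We try every subset $G$ of them with $S(G)\le S$. For each $G$, we run Algorithm 2 on the other candidates, with budget $S-S(G)$, $\alpha=1$, and $\varepsilon=\frac12$. In this run, the factor $\mathbf 1_{\{b_G=0\}}$ is inserted into the expectations defining $\Psi$ and $F$. We return the best of the sets $G\cup M^-$.

For one guess, an optimal solution has the form $G\cup H$ of Lemma 3, and the indicator vector of $H$ is feasible. The argument of Theorem 2, with Lemma 3 in place of Lemma 1, gives $\tau(G\cup M^+)\le\frac32n^{2/(3t+3)}\tau^*$. By Lemma 2, passing to $M^-$ at most doubles the cost. ∎

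## 4 Lower Bound on Query Cost

In this section, we show that the trade-off in Theorem 2 is nearly optimal. There are two obstacles. An algorithm has time exponential in $d$, so the hard instance must be encoded in few attributes. Also, the workload is uniform, so we cannot discard the queries that do not belong to the encoding.

We use ETH only through the following consequence [9]: satisfiability of 3-CNF formulas of size $\ell$ cannot be decided in time $2^{O(\sqrt\ell)}$.

### 4.1 Set Systems and Two-Valued Cubes

We start from a quantitative form of Feige's set-cover construction [4].

**Lemma 4** *Given a 3-CNF formula of size $\ell$ and $\delta\in(0,\frac12)$, one can construct a set $E$, a family $\mathcal C$ of nonempty subsets of $E$, and an integer $k$, in time $\ell^{O(\log(1/\delta))}\exp(\delta^{-O(1)})$. Here $|E|\ge\ell$, each element lies in at most $\delta^{-O(1)}$ sets, and each set has at most $\exp(\delta^{-O(1)})$ elements.*

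*If the formula is satisfiable, at most $k$ sets cover $E$. Otherwise, any $\beta k$ sets leave uncovered a fraction of $E$ that is at least*

*(a) $e^{-\beta}-\sqrt{\delta\beta}$, for every $\beta\ge0$;*

*(b) $e^{-\beta}/(16m)$, if $m\ge13$, $\delta=m^{-6}$, and $\beta\le m$.* ∎

The next lemma compresses such a system by the superimposed codes of Kautz and Singleton [12].

**Lemma 5** *Suppose that $|E|,|\mathcal C|\le2^h$ and that each element lies in at most $t$ sets. For some $P=O(t^2h^2)$, one can construct in polynomial time distinct words $w_x\in\{0,1\}^P$ for $x\in E$, and distinct sets $T_C\subseteq[P]$ of a common size for $C\in\mathcal C$, with the following properties.*

*(a) The word $w_x$ equals $1$ throughout $T_C$ if and only if $x\in C$.*

*(b) There are $3P/4$ padding positions, which lie in every $T_C$ and at which every $w_x$ equals $1$.* ∎

**Definition 3 (Two-Valued Cube)** Let $\mathcal V$ be a family of proper subsets of $[d]$. In the *two-valued cube generated by $\mathcal V$*, a view has reading cost $1$ if it is contained in a member of $\mathcal V$. Every other view has reading cost $N=n$. □

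Views of cost $N$ are useless, and a view of cost $1$ can be replaced by a member of $\mathcal V$ containing it. In both cost models, we may therefore assume that a selection $M$ is a subset of $\mathcal V$ and that $S(M)=|M|$. If $u(M)$ is the probability that a query is contained in no view of $M$, then $\tau(M)=1+(N-1)u(M)$. For the uniform workload $u(M)\ge1/n$, and hence

$$Nu(M)\le\tau(M)\le2Nu(M).\tag{1}$$

We first note that the guarantees of Section 3 need some assumption on the workload.

**Observation 1** *Assume ETH, and fix $\alpha\ge1$ and $\varepsilon>0$. For arbitrary workloads, no polynomial-time algorithm using space $\alpha S$ guarantees a speed-up above $e^\alpha+\varepsilon$, even when $X=n$.*

To see this, apply Lemmas 4 and 5 with a small constant $\delta$, and take $d=P=O(\log^2\ell)$. Generate a two-valued cube from the complements of the sets $T_C$. Let $S=k$, and let the workload be uniform on the queries $\{i:w_x(i)=0\}$. By Lemma 5(a), selecting views is exactly covering $E$, and Lemma 4(a) applies.

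### 4.2 The Uniform Workload

**Theorem 4** *There is an absolute constant $c$ for which the following holds under ETH. Let $\alpha=\alpha(d)$ be efficiently computable, with $1\le\alpha\le\ln d-c\ln\ln d$ for all large $d$. No algorithm running in time $2^{d^{O(1)}}$ finds, for every two-valued cube with the uniform workload, a set $M$ with*

$$S(M)\le\alpha S\qquad\text{and}\qquad\tau(M)\le\exp\!\big(de^{-\alpha}/(\ln d)^c\big)\,\tau^*.$$

**Proof:** Suppose that such an algorithm runs in time $2^{O(d^a)}$, where $a\ge1$. Given a formula of large size $\ell$, put $d=\lfloor\ell^{1/(2a)}\rfloor$ and $m=\lceil\log_2\ell\rceil$. Note that $\alpha\le m/2$. Apply Lemma 4 with $\delta=m^{-6}$, and then Lemma 5. This gives $P=m^{O(1)}$. Let $T\ge3P/4$ be the common size of the sets $T_C$. Choose an integer $L$ with

$$64m\,e^{\alpha+1}P\le L\le80m\,e^{\alpha+1}P.$$

We describe views and queries by the attributes they omit. Thus, a view omitting $Y$ answers a query omitting $Z$ if and only if $Y\subseteq Z$.

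**One block.** A block has $d_0=2PL$ attributes, namely the triples $(i,\sigma,j)$ with position $i\in[P]$, bit $\sigma\in\{0,1\}$, and copy $j\in[L]$. For each $x\in E$ and $z\in[L]^P$, define the *facet*

$$\{(i,w_x(i),z_i):i\in[P]\}.$$

There are $\Gamma=|E|L^P$ facets. A *face* is a subset of a facet. We define two kinds of *terms*.

- The *set terms* of $C\in\mathcal C$ are the $L^T$ sets $\{(i,1,z_i):i\in T_C\}$.
- The *filler terms* are the minimal sets that are not faces.

A filler term is a pair of attributes at one position, or a single padding attribute with bit $0$, or a set with at most one attribute at each nonpadding position and none elsewhere. The number $\varphi$ of filler terms therefore satisfies

$$\varphi\le d_0^2+(2L+1)^{P/4}\le L^{P/2}.$$

Given a choice of terms, we say that a subset of the block *survives* if it contains no chosen term.

**Satisfiable formulas.** Choose all filler terms and all set terms of a cover by at most $k$ sets. Only faces that are not facets survive. Their number is at most

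$$|E|\big((L+1)^P-L^P\big)\le\frac{2P}{L}\,\Gamma\le\frac{e^{-\alpha-1}}{32m}\,\Gamma.\tag{2}$$

**Unsatisfiable formulas.** We claim that if $\beta kL^T$ set terms and any filler terms are chosen, then the number of survivors is at least

$$\frac{e^{-\beta}}{16m}\,\Gamma.\tag{3}$$

For $z\in[L]^P$, consider the sets $C$ whose term $\{(i,1,z_i):i\in T_C\}$ is chosen. Let their number be $\beta_zk$. The average of $\beta_z$ over $z$ is $\beta$. Faces contain no filler terms. Hence, by Lemma 5(a), the facet of $(x,z)$ survives exactly when these sets do not cover $x$. By Lemma 4(b), at least

$$\Gamma\cdot\mathbb E_z\Big[\mathbf 1_{\{\beta_z\le m\}}\,\frac{e^{-\beta_z}}{16m}\Big]$$

facets survive.

In addition, a facet with one padding attribute removed always survives, since every set term uses every padding position. The number of these faces is

$$\frac{3P}{4L}\,\Gamma\ge\frac{3e^{-\alpha-1}}{320m}\,\Gamma\ge\frac{e^{-m}}{16m}\,\Gamma.$$

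This makes up for all $z$ with $\beta_z>m$. So at least $\Gamma\,\mathbb E_z[e^{-\beta_z}]/(16m)$ sets survive, and (3) follows by convexity.

**The cube.** Place $D=\lfloor d/d_0\rfloor$ disjoint blocks in $[d]$. Generate a two-valued cube from the complements, in $[d]$, of all their terms. Let $S=D(kL^T+\varphi)$.

A uniform query omits independent uniform subsets of the blocks. Therefore $u(M)$ is the product of the surviving fractions of the blocks. Put

$$u_0=\Big(\frac{e^{-\alpha-1}\,\Gamma}{32m\,2^{d_0}}\Big)^D.$$

If the formula is satisfiable, (1) and (2) give $\tau^*\le2Nu_0$.

Now suppose that it is unsatisfiable and that $S(M)\le\alpha S$. Since $\alpha\varphi\le L\cdot L^{P/2}\le L^T$, the set $M$ has at most $D(\alpha+1)kL^T$ views. The values $\beta$ of the blocks thus sum to at most $D(\alpha+1)$. Multiplying (3) over the blocks gives $\tau(M)\ge2^DNu_0$.

Finally, $d_0\le m^{c_0}e^\alpha$ for an absolute constant $c_0$, and $m=O(a\ln d)$. Take $c=c_0+1$, and let $\lambda=de^{-\alpha}/(\ln d)^c\ge1$. For large $\ell$, we have $D\ge4\lambda$, and so $2^D>2e^\lambda$. The cost of the algorithm's output therefore decides satisfiability. Constructing the cube and running the algorithm take time $2^{O(\sqrt\ell)}$, which contradicts ETH. ∎

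For the uniform workload, Theorems 2 and 4 locate a sharp threshold. With $\alpha=\ln d$, the optimal cost can be approximated within a constant. With $\alpha=\ln d-(c+1)\ln\ln d$, it cannot be approximated even within a factor $d$, unless ETH fails.

## 5 Lower Bound on Benefit

Gupta and Mumick [1] note that 63% of the optimal benefit is the best guarantee for general OR view graphs. In view of Section 3, one might hope that the cube admits more. It does not.

The construction of Section 4 is of no use here, since its filler terms alone give almost all of the benefit. We need a cube in which almost all queries that can benefit represent elements of the set system. We obtain one by splitting the name of each element into additive shares.

### 5.1 The Uniform Workload

**Theorem 5** *Assume ETH, and fix $\varepsilon>0$. No algorithm running in time $2^{d^{O(1)}}$ and using at most $S$ units of space achieves a fraction $1-1/e+\varepsilon$ of the optimal benefit on every two-valued cube with the uniform workload.*

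**Proof:** In a two-valued cube, the benefit of $M$ is proportional to the number of queries *covered* by $M$, that is, contained in one of its views.

Let $\eta=\varepsilon/4<1$. Apply Lemma 4 with a constant $\delta$ such that $\delta\ln(1/\eta)\le\eta^2$, and discard repeated sets. If the formula is unsatisfiable, any $\beta k$ sets cover at most

$$(1-e^{-\beta}+\eta)\,|E|\tag{4}$$

elements. For $\beta\le\ln(1/\eta)$ this is Lemma 4(a), and for larger $\beta$ it is trivial.

Each element lies in at most a constant number $t$ of sets, so $|\mathcal C|\le t|E|$. The sets also have constant size. We can therefore color $E$ greedily with a constant number $J$ of colors so that no set has two elements of one color. Let $x_i(C)$ be the element of $C$ with color $i$, or a blank symbol if there is none.

Let $s$ be a constant to be fixed at the end, and let $K\ge2^{Js+1}t/\eta$ be a constant integer. Name each element, and the blank, by $s$ digits in base $Q=\lceil(|E|+1)^{1/s}\rceil$. Asymptotic notation below refers to $\ell\to\infty$.

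**The cube.** A *position* is a pair $(i,j)\in[J]\times[s]$. A *pad* is a function $g:[s]^J\to[K]$. Position $(i,j)$ *sees* the $s^{J-1}$ entries $g(y)$ with $y_i=j$. The $s$ positions of one color together see the whole pad. Two positions of different colors always see a common entry.

For a set $C$ and a pad $g$, the *symbol* at $(i,j)$ consists of the $j$th digit of $x_i(C)$ and the entries of $g$ that the position sees. We identify symbols with $\mathbb Z_L$, where $L=QK^{s^{J-1}}$.

Each position has $K$ *slots*, and there is one attribute for each slot and each value in $\mathbb Z_L$. Thus $d=JsKL=O(|E|^{1/s})$. A *view of $C$* is obtained by choosing a pad and then one value for each slot, so that the values at each position sum to its symbol. Each set has

$$W=K^{s^J}L^{(K-1)Js}$$

views. These views generate the cube, and the budget is $S=kW$. Put $\Lambda=WK^{Js-s}$.

**Irregular queries.** Consider a query contained in some generating view. Let $I$ be the set of positions at which it fills all $K$ slots. We call the query *regular* if $I$ is exactly the set of $s$ positions of one color, and every other position has exactly one empty slot.

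Let $H(I)$ be the number of pad entries seen by $I$. Let $\pi(I)$ be the number of different digit patterns that the sets have on $I$, so that $\pi(I)\le\min(Q^{|I|},t|E|)$. The number of queries with a given $I$ is at most

$$\pi(I)\,K^{H(I)}L^{(K-1)|I|}\big((L+1)^K-L^K\big)^{Js-|I|}
=(1+o(1))\,\Lambda\,\pi(I)\,K^{(H(I)-s^J)+(s-|I|)}.\tag{5}$$

There are four cases.

- If $|I|<s$, then $\pi(I)\le Q^{s-1}=o(|E|)$, and (5) is $o(\Lambda|E|)$.
- If $|I|>s$, the last factor of (5) is at most $1/K$.
- If $|I|=s$ and $I$ meets two colors, then $H(I)<s^J$. Again the last factor is at most $1/K$.
- If $I$ is the set of positions of one color, an irregular query has a position with at least two empty slots. Such a position has $O(L^{K-2})$ possibilities in place of $\Theta(L^{K-1})$. Hence there are $o(\Lambda|E|)$ such queries.

Summing over the $2^{Js}$ choices of $I$ shows that, for large $\ell$, there are at most $\eta\Lambda|E|$ irregular queries.

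**Regular queries.** Let $\xi$ consist of a pad, one marked slot at each position, and a value for each unmarked slot. There are $K^s\Lambda$ choices of $\xi$. For each set $C$, the marked slots can be filled in exactly one way to give a view $v(C,\xi)$ of $C$ with this pad. If $\xi$ is uniform, then $v(C,\xi)$ is uniform among the $W$ views of $C$.

For a selection $M$, put $M_\xi=\{C:v(C,\xi)\in M\}$. It follows that $\mathbb E|M_\xi|=|M|/W$.

Fix a color $i$ and a name $x$ of the form $x_i(C)$. Given $\xi$, fill the marked slots of color $i$ according to $x$ and the pad, and leave the other marked slots empty. The result is a regular query. It is covered by $M$ exactly when some $C\in M_\xi$ has $x_i(C)=x$.

Every regular query arises in this way from exactly $K^s$ triples $(i,x,\xi)$. Indeed, it determines $i$, $x$, the pad, and all of $\xi$ except which slots of color $i$ are marked. Consequently, the number of covered regular queries lies between

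$$\Lambda\cdot\mathbb E_\xi\Big|\bigcup_{C\in M_\xi}C\Big|\qquad\text{and}\qquad\Lambda\Big(J+\mathbb E_\xi\Big|\bigcup_{C\in M_\xi}C\Big|\Big),$$

where the term $J$ accounts for blanks.

**The gap.** If the formula is satisfiable, selecting all views of a cover by at most $k$ sets covers at least $\Lambda|E|$ queries. If it is unsatisfiable and $|M|\le kW$, then $\mathbb E|M_\xi|\le k$. Since (4) is concave and increasing in $\beta$, for large $\ell$ at most $(1-1/e+3\eta)\Lambda|E|$ queries are covered.

An algorithm with the claimed guarantee thus decides satisfiability. Suppose that its time is $2^{O(d^a)}$, where $a\ge1$. As $|E|=\ell^{O(1)}$, we can choose $s$ so that $d^a=O(\sqrt\ell)$. This contradicts ETH. ∎

### 5.2 Realizing the View Sizes

As in [1, 2, 3], view sizes are part of our input. The sizes used in Theorems 4 and 5 are nevertheless close to those of an actual table.

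Given the generating family $\mathcal V$, create one row for each vector $g\in[n^2]^{\mathcal V}$, and let attribute $i$ hold the tuple $(g_v:i\notin v)$. Let $N_0$ be the number of these rows. A view contained in no member of $\mathcal V$ has $N_0$ distinct rows, and every other view has at most $N_0/n^2$. Now add $N_0/n$ rows that have fresh values in every attribute. In units of $N_0/n$, every nonempty view has its prescribed size, $1$ or $n$, up to a factor $1+1/n$.

This table is very large. We do not claim the lower bounds for tables with polynomially many rows.

## 6 Related Work

The lattice model and its greedy algorithm are due to Harinarayan et al. [2]. Gupta and Mumick [1] extended the analysis of benefit to other view graphs, to indexes, and to maintenance costs. Shukla et al. [17] gave a faster algorithm with a similar guarantee on benefit for a restricted class of cubes. Later work is surveyed in [18, 19].

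The closest earlier work on query cost is that of Karloff and Mihail [3], whose hard instances are general partial orders. On the positive side, the techniques of Lin and Vitter [13] and Young [14] for nonmetric $k$-median give nearly optimal cost with $O(\log n)$ times the space. Heeren et al. [15] obtained a guarantee of this kind for index selection. Hanusse et al. [16] studied the converse problem of saving space subject to a bound on query cost. We know of no earlier polynomial-time guarantee, for cubes with arbitrary view sizes, that gives a ratio $n^{1-\Omega(1)}$ within the budget, or a constant ratio with $o(\log n)$ times the space.

Several of our tools come from elsewhere. The proof of Lemma 1 uses the forced variables of the satisfiability coding lemma of Paturi, Pudlák, and Zane [5]. The exponential relaxation of coverage appears in the convex rounding of Dughmi et al. [7]. Lemma 4 is a variant of Feige's reduction [4], which we prove only to obtain the parameters that we need. Set cover has been embedded into cubes of small dimension in work on minimizing DNF formulas from truth tables [20, 21]. There, the input specifies which points must be covered, whereas here all points count equally.

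## 7 Concluding Remarks

We have shown that, for smooth workloads, view selection in a data cube admits guarantees on query cost that general view graphs do not. For the uniform workload, and assuming ETH, we have determined the trade-off between space and query cost up to factors polylogarithmic in $d$ in the exponent. In the same setting, we have determined the approximability of the benefit exactly. Table 1 summarizes the results.

| Result | Space | Performance | Time |
|---|---|---|---|
| Greedy (Theorem 1) | $S+r$ | speed-up $X^{0.346}$ | Polynomial |
| Relax-and-round (Theorem 2) | $S+r$ | speed-up $X^{0.548}/(1+\varepsilon)$ | Polynomial |
| Relax-and-round (Theorem 2) | $\alpha S$ | cost ratio $3(1+e^{-\alpha})^d$ | Polynomial |
| With guessing (Theorem 3) | $S$ | cost ratio $3n^{1/3}$ | Polynomial |
| With guessing (Theorem 3) | $S$ | cost ratio $3n^\varepsilon$ | Quasi-polynomial |
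| Lower bound (Theorem 4) | $\alpha S$ | no cost ratio $\exp(de^{-\alpha}/(\ln d)^c)$ | Quasi-polynomial |
| Lower bound (Theorem 5) | $S$ | no benefit ratio $1-1/e+\varepsilon$ | Quasi-polynomial |

Table 1: Results for the uniform workload. The lower bounds assume ETH, and Theorem 4 requires $1\le\alpha\le\ln d-c\ln\ln d$.

Some questions remain. With no extra space, we do not know whether the ratio $n^\varepsilon$ can be reached in polynomial time. By Theorem 3, reaching it is not NP-hard unless NP has quasi-polynomial algorithms. We also do not know the best exponent for the speed-up, or whether our lower bounds follow from $\mathrm P\ne\mathrm{NP}$ alone.

## A Proofs of Lemmas

**Proof of Lemma 1.** Write $z=e^{-\alpha}$ and $\gamma=\gamma(\alpha)$. We must show that $\mathbb E\,z^{b_O}\le\Pr[b_O=0]^{1-\gamma}$. Since $u\mapsto u^{1-\gamma}$ is concave, it suffices to prove this for a fixed $\theta$ and a fixed product component $\mu$ of the workload. Discard the views with $R_v>\theta$, and let $b(q)$ count the remaining views of $O$ that contain $q$. Let $p_i\ge p$ be the probability of attribute $i$ under $\mu$.

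Every candidate $v$ omits an attribute. Let $\operatorname{last}(v)$ be the largest one. We *repair* a query $q$ to a query $q'\supseteq q$ by scanning $i=1,\dots,d$. Call $i$ *forced* if some remaining view $v$ has $\operatorname{last}(v)=i$ and contains $q'\cap[i-1]$. Put $i$ into $q'$ if $i\in q$ or $i$ is forced. The repair has three properties.

1. *We have $b(q')=0$.* If $v$ contains $q'\cap[\operatorname{last}(v)-1]$, then $\operatorname{last}(v)$ is forced into $q'$.
2. *The set $\Phi(q')$ of forced attributes is determined by $q'$, and the queries repaired to $q'$ are exactly the sets $q'\setminus I$ with $I\subseteq\Phi(q')$.* This follows by induction along the scan.
3. *We have $b(q'\setminus I)\ge|I|$ for $I\subseteq\Phi(q')$.* A view forcing $i\in I$ contains $q'\cap[i-1]$ and all attributes after $i$, so it contains $q'\setminus I$. Different attributes are forced by different views.

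Put $y(q')=\prod_{i\in\Phi(q')}1/p_i$, and let the sums below range over repaired queries. Since $\mu(q'\setminus I)=\mu(q')\prod_{i\in I}(1/p_i-1)$, properties 2 and 3 give

$$\sum_{q'}\mu(q')y(q')=1,\qquad\mathbb E\,z^{b}\le\sum_{q'}\mu(q')\prod_{i\in\Phi(q')}\big(1+z(1/p_i-1)\big).$$

For $1\le x\le1/p$, we have $1+z(x-1)\le x^\gamma$, because the two sides agree at both endpoints and the right side is concave. Hölder's inequality and property 1 now give

$$\mathbb E\,z^b\le\sum_{q'}\mu(q')y(q')^\gamma\le\Big(\sum_{q'}\mu(q')y(q')\Big)^{\gamma}\Big(\sum_{q'}\mu(q')\Big)^{1-\gamma}\le\Pr[b=0]^{1-\gamma}.\qquad∎$$

**Proof of Lemma 2.** Let $v$ be deleted from $M$, and choose $i\notin v$. If no view of $M\setminus\{v\}$ serves $(q,\theta)$, then no view of $M$ serves $(q\cup\{i\},\theta)$. In a product component, $q\cup\{i\}$ has the distribution of $q$ conditioned on $i\in q$. Hence

$$\Pr[b_{M\setminus\{v\}}=0]\le\Pr[b_M=0\mid i\in q]\le\Pr[b_M=0]/p.$$

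Averaging over the components completes the proof. ∎

**Proof of Lemma 3.** Keep all of $G$, and keep each view of $H$ independently with probability $\rho$. A request is then unserved with probability

$$u(\rho)=\mathbb E\big[\mathbf 1_{\{b_G=0\}}(1-\rho)^{b_H}\big]>0.$$

Differentiating shows that $-\rho u'(\rho)$ is the probability that a request is served by no view of $G$ and by exactly one kept view of $H$.

Fix $\theta$ and the kept views. Suppose that $(q,\theta)$ is served only by $v\in H$. For each of the at least $t+1$ attributes $i\notin v$, the request $(q\cup\{i\},\theta)$ is unserved. Each unserved query arises from at most $d$ such pairs $(q,i)$. All queries are equally likely, so

$$-\rho u'(\rho)\le\frac d{t+1}\,u(\rho).$$

Integration gives $u(\rho)\le\rho^{-d/(t+1)}u(1)$. Take $\rho=1-1/e$, and note that $1/\rho<2^{2/3}$ and $u(1)=\tau(G\cup H)/N$. ∎

**Proof of Lemma 4.** We use the following standard consequence of the PCP and parallel repetition theorems [10, 11], in the regular form of [4]. In time $\ell^{O(\log(1/\delta))}$, the formula can be converted into a biregular bipartite graph $(A,B)$ with $|B|\ge\ell$, alphabets $\Sigma$ and $\Delta$, and a map $\pi_{ab}:\Sigma\to\Delta$ for each edge. The degrees and alphabet sizes are $\delta^{-O(1)}$. A labeling satisfies the edge $ab$ if $\pi_{ab}$ maps the label of $a$ to that of $b$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a fraction $\delta$ of the edges.

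An element of $E$ consists of a vertex $b\in B$ together with a neighbor $a_j$ of $b$ for each $j\in\Delta$. There is one set for each pair $(a,\sigma)\in A\times\Sigma$. It contains this element if $ab$ is an edge and $a_{\pi_{ab}(\sigma)}=a$. Let $k=|A|$. An element lies in at most $|\Delta||\Sigma|$ sets, and the other size bounds are immediate.

Given a labeling that satisfies every edge, choose the $k$ sets corresponding to the labels of $A$. If $b$ has label $j$, an element at $b$ is covered by the set chosen for $a_j$.

Now suppose that the formula is unsatisfiable, and choose $\beta k$ sets. They give each $a\in A$ a list of $W_a$ labels, with $\mathbb EW_a=\beta$. Let $p_{bj}$ be the fraction of neighbors $a$ of $b$ whose list has a label that $\pi_{ab}$ maps to $j$. Put

$$Y_b=\sum_jp_{bj},\qquad\rho_b=\max_jp_{bj}.$$

By biregularity, $\mathbb EY_b\le\beta$.

Label each $b$ by a value $j$ attaining $\rho_b$. Label each $a$ by a random member of its list, if it has one. Let $I_{ab}$ indicate that some member of the list maps to the label of $b$. Over a random edge, $\mathbb E[I_{ab}/W_a]\le\delta$, where $0/0$ is read as $0$. By the Cauchy–Schwarz inequality,

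$$\mathbb E\rho_b=\mathbb EI_{ab}\le\sqrt{\mathbb E[I_{ab}/W_a]\;\mathbb EW_a}\le\sqrt{\delta\beta}.$$

In a random element at $b$, the neighbors $a_j$ are independent. Using $1-x\ge e^{-x/(1-x)}$, the uncovered fraction of $E$ is

$$\mathbb E_b\prod_j(1-p_{bj})\ge\mathbb E_b\exp\Big(-\frac{Y_b}{1-\rho_b}\Big),$$

where the exponential is read as $0$ if $\rho_b=1$.

For (a), the weighted inequality of means gives $x\le(1-\rho)x^{1/(1-\rho)}+\rho$, and so $x^{1/(1-\rho)}\ge x-\rho$. Taking $x=e^{-Y_b}$, the uncovered fraction is at least $\mathbb Ee^{-Y_b}-\mathbb E\rho_b\ge e^{-\beta}-\sqrt{\delta\beta}$.

For (b), Markov's inequality gives

$$\Pr[Y_b\le\beta+1]\ge\frac1{m+1},\qquad\Pr\Big[\rho_b>\frac1{m+2}\Big]\le\frac{m+2}{m^{5/2}}\le\frac1{2(m+1)}.$$

With probability at least $1/(2(m+1))$, we therefore have

$$\frac{Y_b}{1-\rho_b}\le(\beta+1)\,\frac{m+2}{m+1}\le\beta+2.$$

The uncovered fraction is at least $e^{-\beta-2}/(2(m+1))\ge e^{-\beta}/(16m)$. ∎

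**Proof of Lemma 5.** Choose a prime $Q$ with $th<Q\le2th$. Assign to the sets distinct polynomials of degree less than $h$ over $\mathbb F_Q$. The graph of each polynomial is a set of $Q$ points in $\mathbb F_Q^2$, and two graphs share fewer than $h$ points. Hence no graph lies in the union of $t$ others.

The word $w_x$ has three parts. The first is the indicator vector, of length $Q^2$, of the union of the graphs of the sets containing $x$. The second is an $h$-bit name of $x$. The third consists of $3(Q^2+h)$ ones, and these are the padding positions. Let $T_C$ consist of the graph of $C$ and all padding positions. Then $P=4(Q^2+h)$, and all the stated properties follow. ∎
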